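\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cost}{{\sf cost}}
\newcommand{\opt}{{\sf Opt}}
\newcommand{\huf}{{\sf Huf}}
\newcommand{\rest}{{\sf Rest}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\paragraph}[1]{\par\medskip\noindent{\it #1}: }

\begin{document}
\title{On Optimizing TTM-Trees for Dense Tucker Decomposition:\\
An Approximation Scheme and a Faster Exact Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Tucker decomposition of a dense $N$-dimensional tensor is commonly computed by the HOOI procedure, whose main expense is a collection of tensor-times-matrix (TTM) products. The ways of ordering and sharing these products are described by TTM-trees. Chakaravarthy et al.\ find a tree with the fewest floating point operations in time $O(4^N)$. For dimension trees, Kaya and Robert gave an $O(3^N)$ algorithm and proved NP-hardness. We show that, for every fixed $\eps>0$, a TTM-tree within a factor $1+\eps$ of the optimum can be found in deterministic polynomial time, for arbitrary tensor and core sizes given in binary. Unless ${\sf P}={\sf NP}$, the running time cannot also be polynomial in $1/\eps$. We also find an exactly optimal TTM-tree with $O(N3^N)$ arithmetic operations deterministically, and with an expected $O((3-\eta)^N)$ operations by a Las Vegas algorithm, for a small constant $\eta>0$. The last bound uses a recent theorem of Alman and Vassilevska Williams. The algorithms rest on a normal form for optimal trees.
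\end{abstract}

\section{Introduction}
The Tucker decomposition compresses an $N$-dimensional tensor into a smaller core and one factor matrix for each mode. A standard method for computing it is the Higher Order Orthogonal Iteration (HOOI) \cite{hooi}. For each mode, an iteration multiplies the tensor by matrices along all the other modes. These tensor-times-matrix (TTM) products commute, so they can be reordered and their results shared. A plan for doing so is a \emph{TTM-tree}, and its \emph{computational load} is the number of floating point operations it performs. We study how quickly a tree of least, or nearly least, load can be constructed.

\subsection*{Prior Work}
\paragraph{Heuristics}
Kaya and U\c{c}ar \cite{ku} use balanced trees with about $N\log N$ products, and Austin et al.\ \cite{austin} order the modes greedily.

\paragraph{Optimal trees}
Chakaravarthy et al.\ \cite{source} proved that some optimal TTM-tree is binary, and computed one in time $O(4^N)$. They noted that it can pay to postpone a product, even when all the remaining outputs could share it. Kaya and Robert \cite{kr} work with \emph{dimension trees}, which perform every such product before branching. They prove NP-hardness and give an $O(3^N)$ algorithm. We know of no faster exact algorithm, and of no approximation scheme, for either formulation.

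\subsection*{Our Contributions}
We use the cost model of \cite{source} and optimize over all TTM-trees. The input consists of the dimension lengths of the tensor and the core, written in binary.
\begin{itemize}
\item {\it Near-optimal trees in polynomial time:} Our main result is a deterministic polynomial time $(1+\eps)$-approximation for every fixed $\eps>0$ (Theorem \ref{thm:ptas}).
\item {\it Optimal trees below $3^N$:} We prove a normal form that reduces the $3^N$ subproblems of \cite{source} to $O(N2^N)$. It gives exact algorithms using $O(N3^N)$ operations deterministically, and $O((3-\eta)^N)$ expected operations with randomization (Theorem \ref{thm:exact}). They also find the best binary dimension tree.
\item {\it Hardness:} There is no fully polynomial time approximation scheme unless ${\sf P}={\sf NP}$ (Theorem \ref{thm:hard}).
\end{itemize}
These are complexity results. The constant $\eta$ is tiny, and the exponent and constants of the approximation scheme grow quickly with $1/\eps$. We do not treat communication volume.

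\subsection*{Related Work}
Alman and Vassilevska Williams \cite{avw} recently obtained truly subcubic min-plus products. Stoian \cite{stoian} deduced algorithms faster than $3^N$ for min-sum subset convolution and join ordering. We follow his idea of reducing a subset recurrence to matrix products. Our recurrence has a multiplicative term, which we handle by combining the counting approach of \cite{cvx} with geometric partitioning, in the spirit of \cite{chan}. Ottavy et al.\ \cite{ottavy} study approximation for a related problem, that of parenthesizing one product so as to minimize the sum of the intermediate values. Our scheme uses several standard devices: rounding and counting bin types \cite{fl,aawy}, shifting \cite{hm}, and Huffman codes \cite{ct}.

\section{Tucker Decomposition}
In this section, we recall the cost model and record some facts about chains of products.

\subsection{TTM-trees and Cost}
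Let the tensor have size $L_1\times\dots\times L_N$ and the core have size $K_1\times\dots\times K_N$, where $N\ge2$ and $K_n\le L_n$. Put $h_n=K_n/L_n$. A product along mode $n$, applied to a tensor with $x$ elements, costs $K_nx$ and leaves $h_nx$ elements. We scale all sizes so that the input tensor has size $1$. Only the numbers $K_n>0$ and $0<h_n\le1$ matter, and we do not assume integrality. Write $[t]=\{1,\dots,t\}$, $(s,t]=[t]\setminus[s]$, $h(A)=\prod_{n\in A}h_n$ and $K(A)=\sum_{n\in A}K_n$.

A \emph{TTM-tree} is a rooted tree with leaves $1,\dots,N$. Every node other than the root and the leaves is labeled by a mode, and the path to leaf $n$ carries each label in $[N]\setminus\{n\}$ once and no other label. Let $Q_u$ be the set of leaves under a node $u$. The \emph{input size} $x(u)$ is the product of $h$ over the labels strictly above $u$. A node labeled $n$ has $\cost(u)=K_nx(u)$. The cost of a set of nodes is the sum of their costs, and $\opt$ is the least cost of a tree. Some optimal tree is binary \cite[Lemma 3.1]{source}; the proof there uses only $0\le h_n\le1$.

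To \emph{split} a set of leaves into $A$ and $B$ is to multiply the current tensor along $B$ for use by the leaves in $A$, and separately along $A$ for use by those in $B$.

\subsection{Chains}
The \emph{rate} of mode $n$ is $r_n=K_n/(1-h_n)\in(0,\infty]$. Exchanging adjacent products shows that a chain is cheapest in order of increasing rate. This is the classical rule for sequencing tests \cite{mitten}; see also \cite{kr}. We number the modes so that $r_1\le\dots\le r_N$, and put $r_0=0$. Let $c(A)$ be the cost of the sorted chain on $A$, applied to a tensor of size $1$.

Suppose that all rates are finite. A product costs its rate times the resulting drop in size. So a chain with rates at most $\rho$ costs at most $\rho$ times its input size. Moreover, with $A^{<\rho}=\{n\in A:r_n<\rho\}$, we have $c(A)=\int_0^\infty(h(A^{<s})-h(A))\,ds$. It follows that
\begin{equation}\label{eq:G}
G_A(\rho):=\int_0^\rho h(A^{<s})\,ds=c(A^{<\rho})+\rho\,h(A^{<\rho})=\min_{A'\subseteq A}\big(c(A')+\rho\,h(A')\big).
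\end{equation}

\section{Constructing Optimal Trees}
We first show that a single integer describes which products are postponed at a node. We then derive a recurrence and evaluate it. Running times in this section count arithmetic operations.

\subsection{A Normal Form}
In a binary tree, a \emph{branch node} is one with two children; the root is always one. A \emph{segment} runs from a branch node, exclusive, to the next branch node or leaf, inclusive. Let $P_v$ be the set of labels from the root to $v$, inclusive.

\begin{lemma}\label{lem:normal}
There is an optimal binary tree with sorted segments whose branch nodes have times $\tau(v)\in\{0,\dots,N\}$ such that the root has time $0$, times do not decrease downwards, and $P_v=[\tau(v)]\setminus Q_v$. If all rates are finite, we may also require that
\begin{equation}\label{eq:late}
G_A(\rho)+G_B(\rho)\ge\rho\qquad(0\le\rho\le r_{\tau(v)}),
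\end{equation}
where $A$ and $B$ are the leaf sets of the two children of $v$.
\end{lemma}
\begin{proof}
For finite rates, $G_A(\rho)+G_B(\rho)-\rho$ is concave, vanishes at $0$ and has slope $1$ there. So there is a \emph{threshold} $\theta(A,B)\in(0,\infty]$ before which it is positive and after which it is negative.

We may assume that the rates are finite and distinct, and that no threshold of disjoint sets equals a rate. Indeed, $\theta(A,B)=r_n$ is a polynomial equation in the $r$'s and $h$'s, in which $r_n$ has the nonzero coefficient $h(A\cap[n-1])+h(B\cap[n-1])-1$. Thus every instance is a limit of such generic instances with the same order of modes. There are finitely many trees with times, and optimality and \eqref{eq:late} pass to the limit.

Take an optimal binary tree. Its segments are sorted. Let $\theta_v$ be the threshold of the two leaf sets at $v$, with $\theta_v=\infty$ at leaves. Let $R_v=[N]\setminus(P_v\cup Q_v)$ be the set of postponed modes. We prove the following from the bottom up:
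\begin{enumerate}
\item[(i)] $\theta_v\le\theta_u$ whenever a segment leads from $v$ to $u$;
\item[(ii)] all modes in $R_v$ have rate above $\theta_v$;
\item[(iii)] all modes on the segment ending at $v$ have rate below $\theta_v$.
\end{enumerate}
These hold at leaves. Let $v$ have sides $A$ and $B$. By induction, the segment from $v$ to the node $u$ with $Q_u=A$ consists of $(R_v\cup B)^{<\theta_u}$, and similarly on the other side. Let $\rho$ be the smaller of the thresholds at the lower ends of these two segments.

\paragraph{Moving a product up}
Suppose that the first mode $n$ of $R_v$ has $r_n<\min(\rho,\theta_v)$. The two segments begin with $B^{<r_n}$ and $A^{<r_n}$, each followed by $n$. Replace the two copies of $n$ by one copy before the branching. Per unit of size, the cost changes by $(1-h_n)(r_n-G_A(r_n)-G_B(r_n))<0$, a contradiction. So all rates in $R_v$ exceed $\min(\rho,\theta_v)$, and (ii) will follow from (i).

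\paragraph{Rotation}
Suppose that $\rho=\theta_u<\theta_v$. Let $Z_1,Z_2$ be the sides of $u$ and let $Z_0=Q_v\setminus Q_u$. Scale the costs so that $\rho=1$, and the sizes so that the output of $v$ has size $1$. Write $G_i=G_{Z_i}(1)$, $G_{ij}=G_{Z_i\cup Z_j}(1)$ and $z_i=h(Z_i^{<1})$.

By induction and the previous paragraph, the tree below $v$ begins by producing three tensors. The one for $Z_i$ is the output of $v$ multiplied along $(Q_v\setminus Z_i)^{<1}$. We can produce the same three tensors by separating any one set $Z_i$ first, and then separating the other two, $Z_j$ and $Z_k$. By \eqref{eq:G}, the cost of doing so plus the total size of the three tensors is
\[
V_i=G_{jk}+G_i+z_i(G_j+G_k-1).
\]
The present tree has $i=0$.

Since $\theta_u=1$, we have $G_1+G_2=1$, and hence $z_1+z_2<1$. We may number $Z_1,Z_2$ so that $(z_1+z_2)G_2\ge z_2$. Put $y=1-G_0$. Since $\theta_v>1$, we have $y<G_{12}$. The integral in \eqref{eq:G} gives $G_{01}\le G_1-z_1y$. Chebyshev's integral inequality for two nonincreasing functions gives $G_{12}\ge G_1G_2$. Thus $V_0=1+G_{12}-y$ and $V_2\le1-z_1y+z_2(G_1-y)$, and
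\begin{align*}
V_0-V_2&\ge G_{12}-(1-z_1-z_2)y-z_2G_1\\
&>(z_1+z_2)G_{12}-z_2G_1\ \ge\ G_1\big((z_1+z_2)G_2-z_2\big)\ \ge\ 0.
\end{align*}
This contradicts optimality and proves (i).

\paragraph{Moving a product down}
If (iii) fails, the label $n$ of $v$ has $r_n>\theta:=\theta_v$. By (i) and (ii), the two segments below $v$ begin with $B^{<\theta}$ and $A^{<\theta}$. Put $\sigma=h(A^{<\theta})+h(B^{<\theta})$. These two chains cost $\theta(1-\sigma)>0$ in total. Moving $n$ below both changes the cost by $(1-h_n)(1-\sigma)(\theta-r_n)<0$ per unit of size. This proves (iii).

Together, (i)--(iii) give $P_v=([N]\setminus Q_v)^{<\theta_v}$. Let $\tau(v)$ be the number of rates below $\theta_v$. The time of the root can be lowered to $0$, since its leaf set is $[N]$.
\end{proof}

\subsection{The Dynamic Program}
\subsubsection*{Subproblems}
There is one subproblem for each nonempty $Q\subseteq[N]$ and $0\le t\le N$. It asks us to compute the leaves in $Q$ from the tensor that has been multiplied along $[t]\setminus Q$.

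\subsubsection*{Recurrence Relation}
Put $f(\{n\},N)=0$. Otherwise, let $x=h([t]\setminus Q)$ and let $f(Q,t)$ be the best of the following options.

\emph{Advancing:} If $t<N$, pay $f(Q,t+1)$, plus $K_{t+1}x$ if $t+1\notin Q$.

\emph{Splitting:} For a partition of $Q$ into nonempty sets $A$ and $B$, pay
\begin{equation}\label{eq:split}
x\,\big(c(A\cap[t])+c(B\cap[t])\big)+f(A,t)+f(B,t).
\end{equation}
Every sequence of choices describes a TTM-tree, and the tree of Lemma \ref{lem:normal} is among these. Hence $f([N],0)=\opt$. A binary dimension tree makes all its splits at time $N$, so the best one costs $f([N],N)$.

\subsubsection*{Algorithm and Running Time Analysis}
Direct evaluation takes $O(N3^N)$ time. To go faster, we use two known results.
\begin{itemize}
\item \emph{Thin products} \cite[Theorem 3]{avw}. For every $q>0$ there is $\gamma>0$ such that $0/1$ matrices of sizes $n\times D$ and $D\times n$, with $D\le n^{0.1}$, can be preprocessed in time $O(n^2/D^\gamma)$. Any entry of their product can then be computed in time $O(D^q)$.
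\item \emph{Cuttings} \cite{chazelle}. Given $n$ hyperplanes in $\mathbb R^8$ and $m\le n$, in time $O(nm^7)$ one can cover the space by $O(m^8)$ possibly unbounded simplices, the interior of each being crossed by at most $n/m$ hyperplanes.
\end{itemize}

\begin{theorem}\label{thm:exact}
An optimal TTM-tree can be found deterministically with $O(N3^N)$ operations. For an absolute constant $\eta>0$, it can be found by a Las Vegas algorithm with $O((3-\eta)^N)$ expected operations.
\end{theorem}
\begin{proof}
Process the table in $O(N^2)$ rounds, by decreasing $t$ and increasing $|Q|$. A round minimizes \eqref{eq:split} for every $Q$, with a large number in place of the undefined values of $f$. It ranges over the $3^N$ partitions $(P,A,B)$ of $[N]$, where $P=[N]\setminus Q$.

Divide $[N]$ into nearly equal parts $E_1,E_2,E_3$, and group the partitions by $(B\cap E_1,A\cap E_2,P\cap E_3)$. Within a group, each remaining mode has two possible places. Let $i,j,k$ denote the choices in $E_1,E_2,E_3$. Then $A$ depends on $(i,k)$, $B$ on $(j,k)$, and $Q$ on $(i,j)$. Also, $x$ factors as $\lambda_i\lambda'_j$. So \eqref{eq:split} is the inner product of
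\[
\alpha_{ik}=(f(A,t),\,1,\,\lambda_ic(A\cap[t]),\,\lambda_i),\qquad
\beta_{jk}=(1,\,f(B,t),\,\lambda'_j,\,\lambda'_jc(B\cap[t])).
\]
A random partition has about $2N/9$ remaining modes in each part. By Hoeffding's inequality, the groups with fewer than $N/6$ in some part contain a $2^{-\Omega(N)}$ fraction of the partitions, and we scan them. Cut the other groups into cubes of side $n=2^{\lfloor N/6\rfloor}$. It suffices to find the best $k$ for all $(i,j)$ in a cube in time $n^{3-\Omega(1)}$.

Ignoring integer rounding, put $d=n^{1/300}$, $D=d^{26}$, $q=1/52$ and $g=d^{\min(1/6,\gamma/2)}$. Treat the values of $k$ in blocks of $d$. For $k,k'$ in a block, whether $k'$ is strictly better than $k$ depends on the position of the point $(\alpha_{ik},\alpha_{ik'})$ relative to the hyperplane through $0$ with normal $(\beta_{jk},-\beta_{jk'})$. For each $k,k'$, build a cutting with $m=d^3$, and assign each point to a relatively open face containing it. Call $(i,j)$ \emph{bad} if, for some $k,k'$, the hyperplane of $j$ meets the face of $i$ without containing it. There are at most $n^2/d$ bad pairs. We list them and scan the block for each, in time $O(n^2)$.

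Fix $k$ and a subset $E$ of the block. For the other pairs, the number of $k'\in E$ that are strictly better than $k$ is an entry of a product of $0/1$ matrices. The inner index is a pair consisting of $k'$ and a face, so the inner dimension is $O(d^{25})$, which we pad to $D$. Sample $d/g$ random pivots $k$, divide the block into $g^2$ equal parts $E$, and preprocess these $dg$ products. Building all the cuttings and matrices takes $o(n^2)$ time.

For each pair that is not bad, find its best pivot, query all the parts, and scan those containing a better index. The expected number of better indices is at most $g$. Thus a block takes expected time
\[
O\big(n^2(1+dg/D^\gamma+d/g+g^2\sqrt d)\big)=O(n^2d/g),
\]
and a cube takes $O(n^3/g)$.
\end{proof}

\section{Constructing Near-Optimal Trees}
This section proves our main result.

\begin{theorem}\label{thm:ptas}
For every fixed $\eps>0$, a TTM-tree of cost at most $(1+\eps)\opt$ can be found deterministically in time polynomial in the binary length of the input.
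\end{theorem}

We develop two algorithms. The first applies when all but a few modes together compress by a bounded factor. The second applies always, but incurs an additive error. We then use the first on a prefix of the modes and the second on the rest. The normal form will show that one of a constant number of prefixes works.

\subsection{Preliminaries}
It suffices to achieve the ratio $1+O(\eps)$ when $1/\eps$ is a large integer. Replacing $h_n$ by $\min(h_n,1-\eps/N)$ multiplies the cost of each tree by a factor in $[1-\eps,1]$. So we assume that all rates are finite. Logarithms have base $2$, and $O_\eps$ hides constants depending only on $\eps$.

Put $b_n=1/h_n$ and $b(A)=1/h(A)$. Call $a_n=\log b_n$ and $a(A)=\log b(A)$ the \emph{mass}. Comparing a mass with a rational constant needs only rational arithmetic. Define
\[
H_t=h([t]),\quad w_n=K_nH_{n-1},\quad W=K([N]),\quad M(A)=1+\sum_{n\in A}(b_n-1),\quad M_t=M([t]).
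\]
Then $a(A)/2\le M(A)\le b(A)$, and $H_tM_t$ is nonincreasing in $t$. For $0\le t<N$, put $\mu_t=(r_{t+1}-r_t)(H_t-H_N)$. The full chain costs $C:=c([N])=\sum_nw_n=\sum_t\mu_t$.

\paragraph{Levels}
Let $y_t(u)$ be the product of $h$ over the labels greater than $t$ strictly above $u$. No mode in $Q_u$ occurs above $u$, so
\begin{equation}\label{eq:size}
x(u)\ge H_t\,b(Q_u\cap[t])\,y_t(u).
\end{equation}
For $0<y<1$, let $F_t(y)$ consist of the nodes $u$ with a label $n>t$ and $h_ny_t(u)\le y<y_t(u)$. A root-to-leaf path meets $F_t(y)$ once if the product of $h$ over its labels greater than $t$ is at most $y$, and otherwise misses it. For a set $U$ of nodes, let $\Delta_t(U)$ be the total drop in size at its nodes with labels greater than $t$. Then
\begin{equation}\label{eq:level}
\Delta_t(U)=\int_0^1\sum_{u\in U\cap F_t(y)}\frac{x(u)}{y_t(u)}\,dy,\qquad
\cost(U)=\sum_{t=0}^{N-1}(r_{t+1}-r_t)\Delta_t(U).
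\end{equation}

\begin{lemma}\label{lem:basic}
(a) If $\lambda\ge0$ and $\Phi_t\le\Phi_s+\lambda(1+M_t-M_s)$ for all $s\le t$, then $\sum_nw_n\Phi_{n-1}\le\sum_s\mu_s\Phi_s+2\lambda C$.

(b) $\sum_nw_nM_{n-1}\le3\,\opt$.
\end{lemma}
\begin{proof}
For (a), substitute $w_n=\sum_{s<n}(r_{s+1}-r_s)(H_{n-1}-H_n)$ and use
\[
\sum_{n>s}(H_{n-1}-H_n)(M_{n-1}-M_s)=\sum_{j>s}(b_j-1)(H_j-H_N)\le H_s-H_N.
\]
For (b), we claim that every tree $T$ has $\Delta_t(T)\ge(H_t-H_N)M_t$. If $t\ge1$ and $H_N/H_t\le y<1$, the leaf sets of the nodes in $F_t(y)$ cover $[t]$. The claim then follows from \eqref{eq:size} and \eqref{eq:level}. If $t=0$, take leaves $n,n'$ under different children of the root. The drop on their two paths is $2-H_N(b_n+b_{n'})\ge1-H_N$. Hence $C\le\sum_t\mu_tM_t\le\opt$, and we apply (a) with $\Phi=M$ and $\lambda=1$.
\end{proof}

\paragraph{Huffman trees}
Let $\huf(A)$ be the minimum of $\sum_{n\in A}K_n\,{\rm depth}(n)$ over binary trees with leaf set $A$. Huffman's algorithm computes it, and $\huf(A)-\sum_{n\in A}K_n\log(K(A)/K_n)$ lies in $[0,K(A)]$ \cite{ct}. Restricting a tree shows that $\huf$ is superadditive on disjoint sets.

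Given the tensor multiplied along all modes outside $A$, splitting according to the Huffman tree computes the leaves in $A$ at cost at most $H_Nb(A)\huf(A)$. Conversely, in a binary TTM-tree, mode $n$ occurs in every subtree hanging off the path to leaf $n$. So the factors $K_n$ of the nodes with labels in $A$ sum to at least $\huf(A)$. In particular, $\opt\ge H_N\huf([N])\ge H_NW$.

For a nonempty set $J$ of leaves of $T$, let $T_J$ be the union of the paths from the root to $J$. Write $\log^+=\max(\log,0)$.

\begin{lemma}\label{lem:skeleton}
For a binary TTM-tree $T$ and any $z>0$,
\[
\cost(T)-\cost(T_J)\ge H_N\Big(\sum_nK_n\log^+(z/K_n)-2|J|z\Big).
\]
\end{lemma}
\begin{proof}
Let $d_n$ count the subtrees that hang off the path to leaf $n$ and avoid $J$. The left side is at least $H_N\sum K_nd_n$. Consider $\sum 2^{-d_n}$, computed within a subtree having $q$ leaves in $J$. By induction, it equals $1$ if $q=0$ and is at most $2q$ otherwise: when just one child avoids $J$, it is at most $q+1$. So $\sum_n2^{-d_n}\le2|J|$. Finally, $\log x\le x$ gives $K_nd_n\ge K_n\log^+(z/K_n)-z2^{-d_n}$.
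\end{proof}

\subsection{Bounded Compression}
The first algorithm merges the modes into a constant number of groups.

\begin{lemma}\label{lem:bounded}
Fix $k$ and $\eps$. Suppose that at most $k$ given modes are \emph{exceptional}, and that the others have total mass at most $k$. Exceptional modes may have $h_n=0$. In polynomial time we can find a tree of cost at most $(1+\eps)\opt$ in which each exceptional mode occurs at most $\nu(k,\eps)$ times.
\end{lemma}
\begin{proof}
Let $\delta$ be a small rational constant. In this proof, $O(\cdot)$ and $o(\cdot)$ refer to $\delta\to0$ with $k$ fixed, uniformly over instances. Since $\min_nK_n\le\opt\le NW$, we can try powers of two and assume that we know $\Omega\in[\opt,2\,\opt]$.

\paragraph{Algorithm}
A \emph{scale} is a nonzero value $\sigma=h(E)$, where $E$ is a set of exceptional modes. For each scale, mark the numbers $\delta^2(1+\delta)^j\Omega/\sigma$ for $0\le j\le\lceil\log_{1+\delta}\delta^{-6}\rceil$. The marks divide the possible rates into intervals, called \emph{classes}.

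A non-exceptional mode is \emph{light} if $a_n\le\delta$ and $K_n\le\delta W$. Within each class, gather the light modes into groups, closing a group $g$ as soon as $a(g)\ge\delta$ or $K(g)\ge\delta W$. Every other mode is a group by itself. There are at most $\nu=O(\delta^{-1}\log(1/\delta))$ groups.

Treat each group as one mode with parameters $K(g)$ and $h(g)$, and solve this contracted instance exhaustively. Expand each product into a chain and each leaf into a Huffman tree. Each exceptional mode occurs at most $\nu$ times. The cost is at most the contracted optimum plus $4^\delta H_N\sum_g\huf(g)$.

\paragraph{The contracted optimum}
Let $T$ be an optimal binary tree. Call a group of light modes \emph{thick} if $a(g)>\delta^3$. Independently choose a representative of each group. Its probability is proportional to $a_n$ in a thick group, and to $K_n$ in any other group. Let $J$ be the set of representatives. In $T_J$, replace each representative by its group and suppress the other labels. The result is a tree $T'$ for the contracted instance.

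Consider a node $u$ of $T$ with label $n\in g$, and let $\sigma$ be the product of $h$ over the exceptional labels above it. Its input size lies in $[2^{-k}\sigma,\sigma]$ in both trees, so we may assume $\sigma>0$. If $g$ is thick, call $u$ \emph{low} when the class of $g$ lies below $\delta^2\Omega/\sigma$, and \emph{high} when it lies above $\delta^{-4}\Omega/\sigma$. All other nodes are \emph{regular}. Note that light modes have $K_n=(\ln2+o(1))r_na_n$.

A low node costs at most $a(g)\delta^2\Omega$ in $T'$, and each group occurs at most $\nu$ times. So the low nodes cost at most $\nu k\delta^2\Omega=o(\opt)$. A high node costs at least $2^{-k-1}a_n\delta^{-4}\Omega$ in $T$. So the values $a_n$ over all high nodes sum to $O(\delta^4)$, and the probability that any high node survives in $T'$ is $O(\delta)$.

For a regular node, $\Pr[n\in J]\,K(g)\le(1+o(1))K_n$. Condition on $n\in J$. Since $n\notin Q_u$, this does not increase the probability that $u\in T_J$. Let $P$ be the set of labels above $u$, and $x'(u)$ the input size after the replacement. Then
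\[
\log\frac{x(u)}{x'(u)}=\sum_{g'}\big(a(g')\,{\bf 1}[g'\cap J\subseteq P]-a(g'\cap P)\big),
\]
summed over the groups of light modes. The terms are independent, with total variance $O(\delta)$. Those of thick groups other than $g$ have mean zero. The others total at most $2\delta+\nu\delta^3$ in absolute value. Since $x'(u)/x(u)\le2^k$, the conditional expectation of $|x'(u)/x(u)-1|$ is $o(1)$. So the expected cost of $u$ in $T'$ is at most $(\Pr[u\in T_J]+o(1))\cost(u)$.

Thus the cost of the regular nodes in $T'$ plus $\cost(T)-\cost(T_J)$ is nonnegative and has mean at most $(1+o(1))\opt$. Conditioning on no high node surviving, we find a set $J$ with
\begin{equation}\label{eq:contract}
\cost(T')+\cost(T)-\cost(T_J)\le(1+o(1))\opt.
\end{equation}

\paragraph{The Huffman trees}
Let $W'$ be the sum of $K_n$ over the light modes, so that $\opt\ge H_NW'\log(1/\delta)$. We have $\sum_g\huf(g)\le\sum_{n\ \rm light}K_n\log(4\delta W/K_n)$. Lemma \ref{lem:skeleton} with $z=W/(\nu\log(1/\delta))$ gives
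\[
H_N\sum_g\huf(g)\le\cost(T)-\cost(T_J)+\frac{2H_NW}{\log(1/\delta)}+O\big(H_NW'\log\log(1/\delta)\big).
\]
The last two terms are $o(\opt)$. With \eqref{eq:contract}, this proves the lemma for small enough $\delta$.
\end{proof}

\subsection{An Algorithm with Additive Error}
The second algorithm reduces the problem to packing. Suppose that items have sizes at least $1$ and distinct arrival times in $[N]$. A \emph{packing} specifies, for each time $t$, a partition of the items that have arrived into nonempty bins. Items that are separated at one time must stay separated. The size of a bin is the \emph{product} of its item sizes. If $\Phi_t$ is the total size of the bins at time $t$, the \emph{value} of the packing is $\sum_t\mu_t\Phi_t$.

\begin{lemma}\label{lem:cap}
Any packing can be refined, increasing each $\Phi_t$ by a factor of at most $1+\eps$, so that items of size at least $1/\eps$ are always alone and all other bins have size below $1/\eps^2$.
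\end{lemma}
\begin{proof}
Start from singletons at time $N$ and go backwards. At each time, remove the item that has not yet arrived, if any. Then repeatedly merge two bins of size below $1/\eps$ that lie in the same original bin. Each original bin is now divided into parts, at most one of which has size below $1/\eps$. The sum of such sizes is at most $1+\eps$ times their product.
\end{proof}

\begin{lemma}\label{lem:additive}
For fixed $\eps$, a tree of cost at most $(1+\eps)\opt+\gamma C$ can be found in polynomial time, where $\gamma$ depends only on $\eps$.
\end{lemma}
\begin{proof}
We obtain a packing from an optimal binary tree $T$, round it, and convert the rounded packing into a tree.

\paragraph{From trees to packings}
List the leaves of $T$ from left to right. Greedily cut the list into \emph{bundles}, each a singleton or of mass at most $\eps$. There are $O(M_N/\eps)$ bundles. Let $J$ contain one leaf of each. For $u\in T_J$, let $Q'_u$ be the union of the bundles whose chosen leaves lie under $u$. Since $Q_u$ is an interval of the list, $b(Q'_u\cap[t])\le4^\eps b(Q_u\cap[t])$.

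A \emph{cut} is a set of nodes meeting every root-to-leaf path once. Let $\Phi_t$ be the minimum of $\sum_ub(Q'_u\cap[t])$ over the cuts of $T_J$. Call $u$ \emph{$t$-good} if $\{u\}$ is a minimum cut of its own subtree. The highest $t$-good nodes form a minimum cut. In passing from $t$ to $t+1$, either nothing changes in the subtree of $u$, or the value of $\{u\}$ is multiplied by $b_{t+1}$ and that of every other cut by at most $b_{t+1}$. So a $(t+1)$-good node is $t$-good, and the chosen cuts only move downwards. Their nonempty sets $Q'_u\cap[t]$ therefore form a packing, in which mode $n$ has size $b_n$ and arrives at time $n$.

For $H_N/H_t\le y<1$, the nodes of $F_t(y)\cap T_J$ and the leaves of $J$ whose paths miss them form a cut. Such a leaf $n$ has $n>t$, and it is needed for a range of $y$ of length at most $(b_n-1)H_N/H_t$. By \eqref{eq:size} and \eqref{eq:level},
\[
4^{-\eps}(H_t-H_N)\Phi_t\le\Delta_t(T_J)+H_N\sum_{n>t}(b_n-1)\le\Delta_t(T_J)+H_t-H_N.
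\]
So the packing has value at most $4^\eps(\cost(T_J)+C)$.

\paragraph{Rounding}
Apply Lemma \ref{lem:cap}. The modes with $b_n\ge1/\eps$, called \emph{huge}, are now alone, and we keep them so. Choose a rational $\delta\le\eps/2$ with $\eps^{-6\delta}\le1+\eps$. Each other mode with $a_n\ge\delta^2$ remains an item, with its mass rounded up to a multiple of $\delta^3$. Gather the remaining modes, in order, into groups with mass in $[\delta,\delta+\delta^2)$; the last group may have less. Each group becomes an item of size $2^{\delta+\delta^2}$ that arrives with its first member. These items do not depend on $T$.

Keep the first group alone. Every other group independently chooses a member of the preceding group, with probability proportional to mass, and follows it through the packing. That member has already arrived, so this defines a packing of the new items. We have $2^{\delta+\delta^2}-1\le(1+3\delta)\delta\ln2$. Hence a non-huge bin of former size $\beta<1/\eps^2$ has expected new size at most $\beta^{1+3\delta}\le(1+\eps)\beta$. Fix a good outcome and apply Lemma \ref{lem:cap} again. We obtain a packing of value at most
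\begin{equation}\label{eq:value}
(1+O(\eps))\cost(T_J)+O(C)
\end{equation}
in which all non-huge bins have size below $1/\eps^2$.

Such a bin holds at most $\kappa=2\log(1/\eps)/\delta^2$ items. Define its \emph{type} to be its multiset of item sizes. There are $O_\eps(1)$ types. We use a dynamic program whose state is the time and the number of bins of each type. A transition divides one bin in two, or advances the time and places the arriving item, if any. There are $N^{O_\eps(1)}$ states. Using rational approximations of the constantly many bin sizes, a shortest path computation finds a packing of this kind satisfying \eqref{eq:value}.

\paragraph{Delaying divisions}
We follow this packing lazily, by maintaining a coarsening of it. A lazy bin is replaced by the current true bins inside it in two cases: when one of them receives the arriving item, and when the replacement lowers the total size. Let $\Phi_t$ now denote the total size of the lazy bins, including the huge ones. It never exceeds the true total. It rises by $b_n$ when a huge mode $n$ arrives, by $O_\eps(1)$ when another item arrives, and at no other time. At most $1+a((s,t])/\delta^2$ items arrive in $(s,t]$. So $\Phi_t\le\Phi_s+O_\eps(1+M_t-M_s)$.

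\paragraph{From packings to trees}
At time $t$, keep for each lazy bin the tensor multiplied along all modes of $[t]$ outside that bin. Keep also a spare tensor multiplied along all of $[t]$, from which new bins start. At step $n$, first carry out the required divisions by binary splits, using only the modes in $[n-1]$. Then multiply along $n$ every tensor except that of the bin containing $n$. At the end, split the bins into single items, complete each group by its Huffman tree, and discard unused nodes.

Apart from the splits, step $n$ costs at most $w_n(\Phi_{n-1}+O_\eps(1))$. By Lemma \ref{lem:basic}(a), these costs total at most the value of the packing plus $O_\eps(C)$.

A split at time $t$ of the bin containing $n$ spends at most $K_nH_t/\eps^2$ on mode $n$. Each such split removes an item from that bin. Before the $j$th one, at least $j-\kappa$ items have therefore arrived after $n$, and so $H_t\le H_n2^{-\delta^2(j-\kappa-1)}$. The splits thus spend $O_\eps(w_n)$ on mode $n$, and $O_\eps(C)$ in all.

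The Huffman trees cost at most $4^\delta H_N\huf([N])$. Lemma \ref{lem:skeleton} with $z=W/|J|$ gives
\[
H_N\huf([N])\le\opt-\cost(T_J)+H_NW(\log|J|+3).
\]
Here $\log|J|\le\eps M_N+O_\eps(1)$. Also $H_NW\le C$, and $H_NWM_N\le\sum_nw_nM_{n-1}\le3\,\opt$. Adding \eqref{eq:value}, the tree costs at most $(1+O(\eps))\opt+O_\eps(C)$. Rescaling $\eps$ proves the lemma.
\end{proof}

\subsection{Combining the Two Algorithms}
Scan the modes in order, and close a \emph{chunk} whenever its mass reaches $1$. Declare the last mode of each chunk exceptional. The rest of a chunk, and the final remainder, have mass below $1$. Put $\pi_t=\sum_{n>t}w_n=H_tc((t,N])$. If $t$ ends the $l$th chunk, then $M_t\ge l/2$, and Lemma \ref{lem:basic}(b) gives
\begin{equation}\label{eq:tail}
\pi_t\le6\,\opt/l.
\end{equation}

\subsubsection*{Subproblems}
A \emph{stub} on $[t]$ is a rooted tree of products along modes in $[t]$, with no label repeated on a path from the root, together with a list of \emph{ends}. An end consists of one of the tensors in the tree and a set of modes along which it has not been multiplied. These sets are disjoint and cover $[t]$. They may be empty, and ends may share a tensor. The \emph{size} of a stub is the sum of the sizes of its ends.

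Let $I(t,p)$ be the instance consisting of the modes $[t]$ and two \emph{terminal} modes with $K=p$ and $h=0$. Cut a tree for $I(t,p)$ just before the first terminal mode on every path. This gives a stub $S$, of size $X$ say, and the tree costs $\cost(S)+pX$. Conversely, a stub with at least two ends gives a tree of at most this cost. Assign the two terminal leaves to different ends, apply at each end a terminal mode not assigned to it, and complete the tree for free.

\begin{lemma}\label{lem:finish}
There is $\Lambda=O(1/\eps)$, $\Lambda\ge1$, with the following property. Let $t$ end the $l$th chunk. A stub on $[t]$ with $m$ ends and size $X$ can be extended in polynomial time, at cost at most $\Lambda r_tX$, to a stub of size
\[
X'\le\min\big\{\Lambda X,\ H_t(M_t-1+\Lambda(l+m))\big\}.
\]
Each new end has been multiplied along all modes of $[t]$ outside its set. Each set is a singleton or has mass at most $\eps$, and at least one is empty.
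\end{lemma}
\begin{proof}
Consider an end of size $x$ with set $Q$. First multiply along the missing modes of $[t]\setminus Q$. Divide $Q$ into its own chunks, say $q$ of them, and a remainder. Subdivide these into $O((q+1)/\eps)$ sets of the required kind. If $q\ge2$, split $Q$ so that each side has at least $\lfloor q/2\rfloor$ whole chunks. All subsequent tensors have size at most $2^{-\lfloor q/2\rfloor}x$. Now split down to the chosen sets in any order. A split costs at most $2r_t$ times its input size, and $(q+1)2^{-\lfloor q/2\rfloor}=O(1)$. So the cost is $O(r_tx/\eps)$ and the new size is $O(x/\eps)$. One further chain creates an empty end.

The numbers $q$ sum to at most $2l$, since $[t]$ has $l$ exceptional modes and the others have mass below $l$. So there are $O((l+m)/\eps)$ new ends. A singleton $\{n\}$ has size $H_tb_n$, and any other end has size at most $2H_t$.
\end{proof}

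\subsubsection*{Algorithm and Running Time Analysis}
Put $\xi=\eps/\Lambda^2$, $y_0=e^{-1/\eps}$ and $q=\lceil7/(\eps\xi)\rceil$. Choose integers $l_1<\dots<l_{q+2}$ in succession, with $l_1\ge6\gamma/\eps$ for the constant $\gamma$ of Lemma \ref{lem:additive}. Writing $d=l_{j+1}-l_j$ and $\nu_j=\nu(l_j+2,\eps)$, we require
\begin{equation}\label{eq:param}
2^{-\lfloor d/2\rfloor}\le\xi,\qquad d\,2^{1-d}\le\eps y_0,\qquad l_{j+1}\ge6\Lambda(l_j+2\nu_j)/\eps.
\end{equation}
All these numbers depend only on $\eps$. If there are fewer than $l_{q+2}$ chunks, Lemma \ref{lem:bounded} applies to the whole instance. Otherwise, let $t_j$ end the $l_j$th chunk. For each $2\le j\le q+1$, put $t=t_j$, $t'=t_{j+1}$ and $p=\Lambda(r_t+c((t,t']))$, and build a tree as follows.
\begin{enumerate}
\item Apply Lemma \ref{lem:bounded} to $I_j=I(t,p)$, obtaining a stub $S$ of size $X$ with at most $2\nu_j$ ends.
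\item Extend it by Lemma \ref{lem:finish}.
\item At each nonempty end, attach the chain on $(t,N]$, followed by the Huffman tree of its set.
\item At one empty end, attach the tree given by Lemma \ref{lem:additive} for the modes $(t,N]$. Discard unused nodes.
\end{enumerate}
We output the cheapest of these $q$ trees. The running time is polynomial for fixed $\eps$.

The chains in step 3 cost at most
\[
c((t,N])X'\le\Lambda\,c((t,t'])X+\pi_{t'}\big(M_t-1+\Lambda(l_j+2\nu_j)\big).
\]
The first term and steps 1 and 2 together cost at most $\cost(S)+pX\le(1+\eps)\opt(I_j)$. By \eqref{eq:tail} and \eqref{eq:param}, the second term is at most $(M_t-1)\pi_t+\eps\,\opt$. The additive error in step 4 is $\gamma\pi_t\le\eps\,\opt$. Write $\opt((t,N])$ for the optimum on the modes $(t,N]$, and put
\[
\rest_j=(M_t-1)\pi_t+H_t\,\opt((t,N])+H_N\huf([t]).
\]
The $j$th tree then costs at most $(1+\eps)(\opt(I_j)+\rest_j)+2\eps\,\opt$. So the next lemma completes the proof of Theorem \ref{thm:ptas}.

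\begin{lemma}
For some $2\le j\le q+1$, we have $\opt(I_j)+\rest_j\le(1+O(\eps))\opt$.
\end{lemma}
\begin{proof}
Let $T$ be the tree of Lemma \ref{lem:normal}, and give its leaves time $N$. For $t<N$, consider the segments from $v$ to $u$ with $\tau(v)\le t<\tau(u)$. Cutting each after its labels in $[t]$ gives a stub $S_t$, with sets $Q_u\cap[t]$. Let it have size $X_t$ and $m_t$ ends. The numbers $m_t\ge2$ are nondecreasing. Mode $n$ is applied to all but one of the ends of $S_{n-1}$, so $\sum_nw_nm_{n-1}\le2\,\opt$.

\paragraph{A potential}
Put $\Psi_s=\cost(S_s)+r_sX_s$. Move the ends of $S_s$ down through $T$, and track the cost above them plus $r_s$ times their total size. A product along a mode $n>s$ does not decrease this quantity, since $r_n\ge r_s$. Neither does passing a branch node $v$ together with any of the products along $[\tau(v)]$ that begin its two segments. This follows from \eqref{eq:G} and \eqref{eq:late}, since $\tau(v)>s$. So the quantity is at least $\Psi_s$ at every lower position of the ends. In particular,
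\begin{equation}\label{eq:psi}
\Psi_t-\Psi_s\ge(r_t-r_s)X_t\qquad(s\le t).
\end{equation}

Let $s$ be one of $t_1,\dots,t_{q+1}$. Each path omits only one mode, so by \eqref{eq:param} the set $F_s(y)$ is a cut for all $y\in[y_0,1)$. Let $X(y)$ be its total output size. By \eqref{eq:level},
\[
\int_{y_0}^1X(y)\,\frac{dy}{y}\le\Delta_s(T)\le\opt/r_s.
\]
Hence some $y$ has $r_sX(y)\le\eps\,\opt$. Let $U_s$ be the set of nodes at or above this cut. All $u\in U_s$ have $y_s(u)\ge y_0$, and
\begin{equation}\label{eq:top}
\Psi_s\le\cost(U_s)+\eps\,\opt\le2\,\opt.
\end{equation}

\paragraph{Choosing $j$}
Write $s=t_{j-1}$, $t=t_j$ and $t'=t_{j+1}$. By \eqref{eq:psi} and \eqref{eq:top}, the quantities $(r_t-r_s)X_t$ sum over $j$ to at most $2\,\opt$. The quantities $(m_t+M_t)H_tc((t,t'])$ sum to at most $\sum_nw_n(m_{n-1}+M_{n-1})\le5\,\opt$. Fix a $j$ for which both are at most $\eps\xi\,\opt$.

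\paragraph{Charging $\rest_j$}
Charge a node $u$ with label $n$ the amount $K_nH_N$ if $n\le t$, and $K_nH_ty_t(u)M(Q_u\cap[t])$ if $n>t$. By \eqref{eq:size}, no node is charged more than its cost. The charges of the first kind total at least $H_N\huf([t])$. For the second kind, expand $M(Q_u\cap[t])=1+\sum_i(b_i-1)$. The terms $1$ give at least $H_t\opt((t,N])$, by restricting $T$ to the leaves and labels in $(t,N]$. For each $i\le t$, the path to leaf $i$ gives at least $(b_i-1)\pi_t$. So the charges total at least $\rest_j$.

\paragraph{A stub of small size}
We next find a stub $S$ on $[t]$, with size $X$ and at most $m_t$ ends, and a set $U$ of nodes, each charged at most $\eps$ times its cost, such that
\begin{equation}\label{eq:stub}
\cost(S)\le\cost(U)+3\eps\,\opt,\qquad r_tX\le4\xi\,\opt.
\end{equation}

Suppose first that $r_t>(1+\eps)r_s$. Take $S=S_t$, and let $U$ be its set of nodes. Since $r_t-r_s\ge\eps r_t/2$, the choice of $j$ gives \eqref{eq:stub}. The nodes of $U$ have labels in $[t]$ and input sizes at least $H_t\ge H_N/\eps$, which bounds their charges.

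Suppose now that $r_t\le(1+\eps)r_s$. Divide the $d$ chunks of $(s,t]$ into two sets $A_1,A_2$ with at least $\lfloor d/2\rfloor$ chunks each. Add $A_1$ to the set of one end of $S_s$, and $A_2$ to that of another. Multiply the first end along $A_2$ and all other ends along $A_1$. The resulting stub $S$ has cost at most $(1+\eps)\Psi_s$ and size at most $\xi X_s$. By \eqref{eq:top}, it satisfies \eqref{eq:stub} with $U=U_s$. To bound the charges, note that $M((s,t])$ is at most the sum of $b$ over the $d$ chunks. For $u\in U_s$, it follows from \eqref{eq:param} and \eqref{eq:size} that
\[
H_tM(Q_u\cap[t])\le H_t\,b(Q_u\cap[s])M((s,t])\le d\,2^{1-d}H_s\,b(Q_u\cap[s])\le\eps\,x(u).
\]
This bounds charges of both kinds.

\paragraph{Conclusion}
In either case, $\rest_j\le\opt-(1-\eps)\cost(U)$. Extend $S$ by Lemma \ref{lem:finish}, and use the result as a solution of $I_j$. Since $l_j\le2M_t$,
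\begin{align*}
\opt(I_j)&\le\cost(S)+\Lambda r_tX+\Lambda\big(r_t+c((t,t'])\big)X'\\
&\le\cost(S)+2\Lambda^2r_tX+3\Lambda^2(m_t+M_t)H_tc((t,t'])\ \le\ \cost(U)+O(\eps)\opt.
\end{align*}
Adding the two bounds proves the lemma.
\end{proof}

\section{Hardness}
The NP-hardness result of \cite{kr} concerns exact optimization. We now show that a gap of inverse polynomial size is already hard.

\begin{theorem}\label{thm:hard}
Unless ${\sf P}={\sf NP}$, no algorithm finds a TTM-tree of cost at most $(1+\eps)\opt$ in time polynomial in $1/\eps$ and the binary length of the input.
\end{theorem}
\begin{proof}
In \textsc{3-Partition}, we are given integers $s_1,\dots,s_{3m}\in(B/4,B/2)$ with sum $mB$, and ask for a partition into sets of sum $B$. It is NP-complete even when $B$ is polynomial in $m$ \cite{gj}. Put $N=3m+1$ and $K=200mB^2$. For $n<N$, let $K_n=K$ and let $L_n$ be an integer in $[Ke^{s_n/B},Ke^{s_n/B}+2]$. With $H=h([3m])$, let $K_N=L_N=\lceil10B^2N^2K/H\rceil$. These numbers have polynomial length.

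Measure costs in units of $K_NH$. In any tree, the nodes with labels below $N$ cost at most $1/(10B^2)$ in total. The leaf sets $Q$ of the nodes labeled $N$ partition $[3m]$, and these nodes cost at least $\sum_Qb(Q)$. For any partition, this bound is attained by multiplying along $[3m]\setminus Q$ and then along $N$, separately for each $Q$.

In a yes-instance, there are $m$ triples with $b(Q)\le e(1+2/K)^3\le e+20/K$. So $\opt\le em+1/(5B^2)$. In a no-instance, every partition has a set whose sum differs from $B$. Since $e^x\ge ex+(x-1)^2/2$ for $x\ge0$, we get $\opt\ge em+1/(2B^2)$. The ratio of the two bounds exceeds $1+1/(10mB^2)$.
\end{proof}

\section{Conclusions}
Minimizing the computational load of a TTM-tree admits a polynomial time approximation scheme, and no fully polynomial one unless ${\sf P}={\sf NP}$. With randomization, the exact optimum can be found exponentially faster than $3^N$. It remains open whether the exact problem can be solved in time close to $2^N$, and whether the exponent of the scheme can be made independent of $\eps$. Optimizing the tree jointly with the processor grids of \cite{source} is another natural problem.

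\end{document}
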